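\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}{\operatorname{val}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\down}{{\downarrow}}
\newcommand{\eps}{\varepsilon}

\title{The approximation threshold of local equivariant algorithms\\ over coset templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasota showed that a local equivariant algorithm can solve the constraint satisfaction problem over a finite coset template $T$ only if $T$ is 2-Helly. We prove a sharp quantitative form of this theorem. The value of an instance is the largest fraction of its constraints, counted with multiplicity, that can be satisfied. Let $\gamma(T)$ be the infimum of the values of instances whose constraints are path-consistent. An equivariant algorithm with a constant locality bound can separate the solvable instances from those of value below $\lambda$ if and only if $\lambda\le\gamma(T)$, and $\gamma(T)=1$ if and only if $T$ is 2-Helly. Neither fix-point logic with counting nor any fixed level of the Lasserre hierarchy separates beyond $\gamma(T)$. The main tool holds for every finite template: for every $k$, a path-consistent instance can be turned into a $k$-consistent one with an arbitrarily small increase of its value.
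\end{abstract}

\section{Introduction}

A \emph{constraint satisfaction problem} (CSP) asks whether variables can be given values in a fixed finite structure $T$, the \emph{template}, so as to meet a given list of constraints. When an algorithm is too weak to decide this, one may still ask how much its positive answer is worth. Call the \emph{value} of an instance the largest fraction of its constraints that can be met at once; constraints may be repeated. We say that an algorithm \emph{guarantees} $\lambda$ if it accepts all solvable instances and no instance of value below $\lambda$. To solve CSP($T$) is to guarantee~$1$.

We study this question for \emph{coset templates}, whose relations are cosets in products of finite groups. An instance over such a template can be translated variable by variable. Lasota~\cite{Las} introduced \emph{local equivariant algorithms}, which commute with these translations and handle a bounded amount of data at each stage. He proved that they solve CSP($T$) only if $T$ is \emph{2-Helly}. For the other coset templates his theorem excludes the guarantee $1$, but does not say which guarantees are possible.

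We identify the best guarantee for every coset template. It is the guarantee $\gamma(T)$ of \emph{path consistency}, a test that compares three constraints at a time. No local equivariant algorithm does better, whatever its constant locality bound and its running time (Theorem~\ref{thm:main}). The same limit applies to fix-point logic with counting (IFP+C) and to each fixed level of the Lasserre hierarchy. Since $\gamma(T)=1$ exactly for 2-Helly templates, Lasota's theorem is the case $\lambda=1$. These results rest on a statement about arbitrary finite templates: every path-consistent instance yields, for every $k$, a $k$-consistent instance whose value is larger by at most an arbitrarily small amount (Theorem~\ref{thm:lift}).

For exact solvability, the power of local consistency and of IFP+C is known for all finite templates~\cite{ABD,BK}, and Barto~\cite{Barto} showed that the consistency hierarchy collapses. Those theorems do not compare the guarantees of different levels on templates that no level solves. Lower bounds for solvable instances are known in particular cases. For IFP+C they include an optimal bound for linear equations modulo two~\cite{AD} and a bound for 2-to-2 games~\cite{DM}. For the Lasserre hierarchy, optimal bounds are known when the constraints support pairwise independent distributions~\cite{Sch,Chan,KMOW}. The sparse random instances of Atserias and Dalmau~\cite{ADal} rely on a related mixing condition. We make no such assumption: a constraint may force its arguments to agree on many overlapping quotients. The nearest general statements are those of Raghavendra~\cite{Rag}, who turns semidefinite integrality gaps into reductions from Unique Games, and of Ghosh and Tulsiani~\cite{GT}, who lift gaps of the basic linear program to the Sherali--Adams hierarchy. Both allow a small loss on the positive side, so they do not address solvable instances. To our knowledge, an optimality theorem without this loss was not known for coset templates in general.

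The proof borrows from Ramsey theory. Its outline is the partite construction of Ne\v set\v ril and R\"odl~\cite{NR89}. It also uses their random placement method~\cite{NR78}, in the statistical form found in~\cite{AKL}. Ramsey constructions without short cycles are developed in~\cite{RR,Dens}; we do not use those results. The usual partite construction finds one monochromatic copy of a structure, and such copies may be too rare to influence the value. Our main step is to make the monochromatic copies as good as typical ones while preserving consistency. We rely on two substantial theorems: the density Hales--Jewett theorem~\cite{FK} and Otto's theorem on finite acyclic groupoids~\cite{Otto}.

Two limitations should be stated. Several of the special lower bounds cited above hold for a linear number of levels, whereas ours concern every constant number. Also, we characterize the threshold as the guarantee of one fixed test, and give no general procedure for computing it.

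\section{Preliminaries}

\subsection{Instances and their values}

A \emph{template} $T$ is a finite relational structure; $\rho$ denotes the largest arity of its relations. An \emph{instance} $I$ is a nonempty finite list of \emph{constraints} $R(a_1,\dots,a_n)$, where $R$ is a relation of $T$. Repetitions are allowed and serve as weights. The $a_i$ are the \emph{elements} of $I$, and $\{a_1,\dots,a_n\}$ is the \emph{scope} of the constraint. A \emph{partial solution} on a set $X$ of elements is a map $X\to T$ that satisfies every constraint with scope inside $X$. The \emph{value} $\val(I)$ is the largest fraction of constraints satisfied by a map $I\to T$.

The template is \emph{2-Helly} if, in every instance, a partial solution on three or more elements extends to a solution as soon as all its two-element restrictions do. Such templates have bounded width~\cite{FV,Las}: for some $k$, every instance that is $k$-consistent in the sense below is solvable.

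\subsection{Consistency}

A \emph{$k$-system} on a finite set assigns to every subset $X$ with $|X|\le k$ a nonempty set $\HH_X$ of maps with domain $X$, such that $\HH_X=\{h|_X: h\in\HH_Y\}$ whenever $X\subseteq Y$. An instance is \emph{$k$-consistent} if it has a $k$-system of partial solutions.

We compose binary relations from left to right, and write $EQ$ for the image of a set $E$ under a relation $Q$.

\begin{definition}
An instance $J$ is \emph{path-consistent} if one can choose, for each constraint $c$, a nonempty set $D_c$ of maps on its scope that satisfy $c$, and for any two constraints a relation $\Pi_{cd}\subseteq D_c\times D_d$, such that related maps agree on common elements and
\begin{equation}\label{eq:path}
\Pi_{cc}=\mathrm{id},\qquad \Pi_{dc}=\Pi_{cd}^{-1},\qquad \Pi_{ce}\subseteq\Pi_{cd}\Pi_{de}.
\end{equation}
We put
\[
\gamma(T)=\inf\{\val(J): J\text{ is a path-consistent instance over }T\}.
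\]
\end{definition}

This is the classical notion of path consistency, applied to constraints in place of elements. A $3\rho$-consistent instance is path-consistent: read $D_c$ and $\Pi_{cd}$ off its system.

\begin{example}\label{ex:operator}
Suppose that each constraint $c$ has orthogonal projections $Q_{c,h}$ on a common nonzero Hilbert space, indexed by the maps $h$ that satisfy $c$ and summing to the identity. Suppose also that $Q_{c,h}Q_{d,h'}=0$ whenever $h$ and $h'$ disagree on a common element. This is an \emph{operator solution}. It makes the instance path-consistent: keep the nonzero projections, and relate two of them when their product is nonzero. The last condition of~\eqref{eq:path} follows from $Q_{c,h}Q_{e,h''}=\sum_{h'}Q_{c,h}Q_{d,h'}Q_{e,h''}$. See~\cite{BZ} for the connection between operator solutions and consistency.
\end{example}

\subsection{Events and faces}\label{sec:faces}

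Fix a path-consistent instance $J$, with its sets $D_c$ and relations $\Pi_{cd}$. We order subsets of the domains by propagation, as in the study of Prague instances~\cite{BK}. For $E\subseteq D_c$ and $E'\subseteq D_d$, write $(c,E)\preceq(d,E')$ if $E\Pi_{cd}\subseteq E'$. By~\eqref{eq:path} this is a preorder, and for $c=d$ it is inclusion. Two pairs are equivalent exactly when
\begin{equation}\label{eq:event}
h\in E\iff h'\in E'\qquad\text{for all }(h,h')\in\Pi_{cd}.
\end{equation}
The equivalence classes are called \emph{events}. They are partially ordered by $\preceq$.

The events with a representative at $c$ form a Boolean algebra $x_c$, a copy of the power set of $D_c$. By~\eqref{eq:event}, $x_c\cap x_d$ is a subalgebra of both $x_c$ and $x_d$, with the same operations. A \emph{face} is a subalgebra of some $x_c$. The finite set $\Lambda$ of faces is closed under intersection. Its least member $\bot$ consists of the two trivial events.

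Let $D_x$ be the set of atoms of a face $x$. We identify the events of $x$ with the subsets of $D_x$, and $D_{x_c}$ with $D_c$. If $y\subseteq x$ are faces, each $b\in D_x$ lies below a unique atom $b|y$ of $y$.

Let $a$ be an element in the scope of $c$. The events that fix the value of $a$ generate a face $x_a\subseteq x_c$, and each atom of $x_a$ names one value of $a$. Since related maps agree on $a$, neither $x_a$ nor this naming depends on $c$.

\begin{definition}
Let $x,y$ and $z\subseteq x\cap y$ be faces. A relation $Q\subseteq D_x\times D_y$ has \emph{kernel} $z$ if $E\preceq EQ$ for all events $E\in x$, with equality exactly when $E\in z$.
\end{definition}

In that case $b|z=b'|z$ for all $(b,b')\in Q$. The next fact is immediate from the definition.

\begin{fact}\label{fact:kernel}
(1) A union or a composition of two relations with kernels $z$ and $z'$ has kernel $z\cap z'$.
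(2) For faces $y,y'\subseteq x$, the relation $\{(b|y,\,b|y'):b\in D_x\}$ has kernel $y\cap y'$.
\end{fact}

\subsection{Acyclic gluing}

Let $(Y_i)$ be a finite indexed family of finite sets, and let $U$ be a subset of its union. A \emph{join tree for $U$} is a tree on the index set in which $\{i:u\in Y_i\}$ is connected for each $u\in U$. The family is \emph{$N$-acyclic} if every $U$ with $|U|\le N$ has a join tree. Call two points of $U$ adjacent if they lie in a common member. By~\cite{BFMY}, a join tree exists if and only if this graph is chordal and each of its cliques lies in a member. In particular, repeating members does not affect acyclicity.

Below, the graphs to be covered are finite, connected and loop-free, and may have multiple edges. A \emph{covering} $\hat\Gamma\to\Gamma$ is a map of such graphs that is bijective on the edges at each node. For a node $g$ of $\hat\Gamma$ and a set $\alpha$ of edges of $\Gamma$, let $g[\alpha]$ be the set of nodes reachable from $g$ along edges lying over $\alpha$. We call these sets \emph{regions}. A \emph{coset cycle} of length $l\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_l}$ with
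\[
g_{i+1}\in g_i[\alpha_i],\qquad g_i[\alpha_{i-1}\cap\alpha_i]\cap g_{i+1}[\alpha_i\cap\alpha_{i+1}]=\emptyset .
\]

\begin{theorem}[Otto {\cite[Sections 8 and 9]{Otto}}]\label{thm:otto}
For every $\Gamma$ and $N$ there is a finite covering of $\Gamma$ without coset cycles of length at most $N$.
\end{theorem}

In Otto's terms, the covering is a component of the Cayley graph of a finite $N$-acyclic groupoid generated by the edges of $\Gamma$.

A \emph{pattern} is a graph with a finite set at each node and, at each edge, a partial bijection between the sets at its ends. Given a covering of the graph, take a copy of the appropriate set for each node $g$ and identify points along the edges. Write $Y_g$ for the image of that copy. A path \emph{carries} a point if the point is passed along each of its edges. The following lemma is a form of Otto's realisation of amalgamation patterns~\cite{Otto17}. We derive it from Theorem~\ref{thm:otto}.

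\begin{lemma}\label{lem:cover}
For every pattern and every $N\ge3$ there is a finite covering such that:
\begin{enumerate}
\item no two points at the same node are identified;
\item any two nodes $g,g'$ are joined by a path that carries all of $Y_g\cap Y_{g'}$;
\item the family $(Y_g)$ is $N$-acyclic.
\end{enumerate}
\end{lemma}

\begin{proof}
Put all the sets inside one finite set $\Omega$. Orient each edge $e$, say from $i$ to $j$, and extend its partial bijection to a permutation $\pi_e$ of $\Omega$. Let $\Gamma_1$ be a component of the graph with edges from $(i,\sigma)$ to $(j,\pi_e\circ\sigma)$, for all such $e$ and all permutations $\sigma$ of $\Omega$. It covers the pattern. Give the point $y$ at $(i,\sigma)$ the \emph{name} $\sigma^{-1}(y)$. Edges preserve names, so (1) holds in every covering of $\Gamma_1$.

Apply Theorem~\ref{thm:otto} to $\Gamma_1$. Let $\alpha_\omega$ be the set of edges of $\Gamma_1$ that carry a point named $\omega$. The nodes containing a given point of that name form a region $g[\alpha_\omega]$. As there are no coset cycles of length two, $g[\alpha]\cap g[\alpha']=g[\alpha\cap\alpha']$. This gives (2).

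Suppose that $C_1,\dots,C_l$ are regions, $3\le l\le N$, such that any two cyclically consecutive ones meet and no three do. Choosing $g_i\in C_{i-1}\cap C_i$ gives a coset cycle, so this is impossible. Hence there is no chordless cycle on between $4$ and $N$ points. Next, take a minimal family $C_1,\dots,C_l$ of pairwise meeting regions with empty intersection. Then $C_1$, $C_2$ and $C_3\cap\dots\cap C_l$ are three regions of the kind just excluded. So every clique lies in a member, and (3) follows.
\end{proof}

\section{Coset templates}

We follow the definitions of~\cite{Las}. The carrier of a \emph{coset template} is a disjoint union of finite groups. Each relation is a right coset of a subgroup in a product of these groups. The relations include all singletons and are closed under right translation.

We consider only instances in which all constraints on an element assign it to the same group. A \emph{pre-solution} $s$ chooses a member of that group for each element. The instance $I\cdot s$ arises from $I$ by replacing each constraint $R(\bar a)$ with $(R\,s(\bar a))(\bar a)$. Multiplying assignments by $s$ shows that $\val(I\cdot s)=\val(I)$.

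Let $I_0$ arise from $I$ by replacing each relation $H\pi$ with its subgroup $H$. All instances $I_0\cdot s$ are solvable. Since $H\pi'=H\pi$ for $\pi'\in H\pi$, we have:

\begin{fact}\label{fact:local}
If the restriction of a pre-solution $s$ to $X$ is a partial solution of $I$, then $I\cdot s^{-1}$ and $I_0$ have the same constraints inside $X$.
\end{fact}

The first half of the next proof is a version of the construction of an almost-direct product in~\cite{Las}.

\begin{lemma}\label{lem:helly}
If a coset template $T$ is not 2-Helly, then $\gamma(T)<1$.
\end{lemma}

\begin{proof}
Take a partial solution that violates the 2-Helly property and has a minimal domain $\{a_1,\dots,a_j\}$. Then $j\ge3$, and all its proper restrictions extend to solutions. After a translation it is constantly $1$. Add constraints fixing $a_4,\dots,a_j$ to $1$, and let $H$ be the projection of the solution set to $(a_1,a_2,a_3)$. The coset $H$ misses $(1,1,1)$. Each of its binary projections $H_{ii'}$ contains $(1,1)$, so is a subgroup.

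Let $S_i$ be the subgroup of those $g$ with $(g,1)\in H_{ii'}$ for both $i'\ne i$. Put $R=H\cap(S_1\times S_2\times S_3)$. If $g_1\in S_1$ and $g_2\in S_2$, then $(g_1,g_2)\in H_{12}$, so $(g_1,g_2,g_3)\in H$ for some $g_3$. Now $(1,g_3)=(g_i,1)^{-1}(g_i,g_3)\in H_{i3}$ for $i=1,2$, so $g_3\in S_3$. By symmetry, $R$ projects onto each product of two of the $S_i$. It is a proper coset in $S_1\times S_2\times S_3$. It was defined from $H$ and singletons by intersections and projections, so it is the projection of the solution set of some instance, a \emph{gadget}. The same holds for its translates.

Take the elements $\{1,2,3\}\times\mathbb Z_n$. On each triple $((1,i),(2,i'),(3,i+i'))$ place a fresh gadget for $R\pi$, with independent uniform choices of $\pi\in S_1\times S_2\times S_3$. The result is solvable with probability at most $|T|^{3n}2^{-n^2}$. So for large $n$ some choice is unsolvable.

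Relate solutions of two gadgets when they agree on common elements. Distinct gadgets share at most one element, and any two coordinates of $R\pi$ can be prescribed freely in the groups $S_i$. Hence~\eqref{eq:path} holds for the gadgets. Restricting to the scopes of single constraints shows that the instance is path-consistent.
\end{proof}

\begin{example}
Let $T$ be $\mathbb Z_2$ with both constants and both ternary parity relations. Random equations on the triples above have value $1/2+o(1)$, so $\gamma(T)\le1/2$. Conversely, in a path-consistent instance, give each element $a$ an independent uniform value among those named by $x_a$. Each constraint then holds with probability at least $1/2$. Thus $\gamma(T)=1/2$.
\end{example}

\section{Local equivariant algorithms}\label{sec:alg}

Throughout this section $T$ is a coset template. In the model of~\cite{Las}, an algorithm produces objects $\DD_1(I),\dots,\DD_{n(I)}(I)$ on which the pre-solutions act. It is \emph{equivariant} if $n(I\cdot s)=n(I)$ and $\DD_i(I\cdot s)=\DD_i(I)\cdot s$. It is \emph{local}, with constant bound $d$, if each stage of each run satisfies either (L0) or both (L1) and (L2):
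\begin{itemize}
\item[(L0)] $\DD_i(I)$ is determined by the constraints inside some set of at most $d$ elements.
\item[(L1)] $\DD_i(I)$ is determined by at most $d$ earlier objects.
\item[(L2)] For some set $X$ of at most $d$ elements, $\DD_i(I)\cdot s=\DD_i(I)$ whenever $s$ is $1$ on $X$.
\end{itemize}
The \emph{shape} of an instance consists of its elements, their groups, and the argument tuples of its constraints. ``Determined by'' means that every instance of the same shape that shares the named data with $I$ has the same $i$th object. Whether the run stops at stage $i$, and with which verdict, is read from the shape, $i$ and $\DD_i(I)$. The running time is not restricted.

\subsection{Local consistency algorithms}

The usual deletion procedure decides $k$-consistency, and it is local and equivariant~\cite[Section~4.1]{Las}. The next lemma is a converse.

\begin{lemma}\label{lem:alg}
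If a local equivariant algorithm with bound $d$ accepts all solvable instances, then it accepts all $(d^2+d)$-consistent instances.
\end{lemma}

\begin{proof}
Let $\HH$ be a $(d^2+d)$-system for $I$. By induction on $i\le n(I_0)$ we find a set $X_i$ of at most $d$ elements such that
\begin{equation}\label{eq:run}
\DD_i(I\cdot s^{-1})=\DD_i(I_0)\qquad\text{for all pre-solutions $s$ with }s|_{X_i}\in\HH_{X_i}.
\end{equation}
This implies $\DD_i(I)=\DD_i(I_0\cdot s)$ for some $s$. So the run on $I$ continues as long as the run on $I_0$ does, and it ends by accepting, since $I_0\cdot s$ is solvable.

If stage $i$ on $I_0$ satisfies (L0), take the set named there and use Fact~\ref{fact:local}. Otherwise let $X_i$ be the set from (L2). Let $Y$ be its union with the sets $X_j$ of the objects named in (L1), so that $|Y|\le d^2+d$. Given $s$, choose a pre-solution $t$ that agrees with $s$ on $X_i$ and has $t|_Y\in\HH_Y$. By induction and (L1), $\DD_i(I\cdot t^{-1})=\DD_i(I_0)$. Acting by $ts^{-1}$, which is $1$ on $X_i$, gives~\eqref{eq:run}.
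\end{proof}

\subsection{Fix-point logics}

To record multiplicities, we present an instance to a formula as its incidence structure. This has a point for each element and each constraint, a unary predicate for each relation of $T$, and a binary predicate for each argument position. The next construction is of the Cai--F\"urer--Immerman type and follows~\cite{ABD,AD}.

\begin{lemma}\label{lem:logic}
For every IFP+C sentence that holds in all solvable instances there is a $k$ with the following property. If $I$ is $k$-consistent, then the sentence holds in some instance of value at most $\val(I)$.
\end{lemma}

\begin{proof}
Define an instance $\hat I$ with elements $(a,g)$, where $g$ belongs to the group of $a$. For every constraint $c=R(a_1,\dots,a_n)$ of $I$ and every pre-solution $s$, it has a constraint $(c,s)$ that imposes $R\,s(\bar a)$ on $(a_1,s(a_1)),\dots,(a_n,s(a_n))$. The constraints with a given $s$ form a copy of $I\cdot s$, so $\val(\hat I)\le\val(I)$. The instance $\hat I_0$, built in the same way from $I_0$, is solved by $(a,g)\mapsto g$.

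A partial solution $h$ of $I$ on $X$ gives an isomorphism between the parts of $\hat I_0$ and $\hat I$ over $X$, namely $(a,g)\mapsto(a,h(a)^{-1}g)$ and $(c,s)\mapsto(c,h_c^{-1}s)$. Here $h_c$ equals $h$ on the scope of $c$ and $1$ elsewhere. Therefore, if $k\ge l\rho$, Duplicator wins the bijective $l$-pebble game. She keeps a member $h$ of the system on the elements and scopes under the pebbles. To define her next bijection over an element or a constraint of $I$, she extends $h$ to that element or scope. By~\cite{Hella}, for $l$ large enough the sentence does not distinguish $\hat I_0$ from $\hat I$.
\end{proof}

\subsection{Semidefinite relaxations}

A \emph{perfect Lasserre solution of level $l$} consists of probability distributions on the partial solutions on $X$, for all $|X|\le2l$. They must be compatible under restriction, and satisfy $\sum_{X,Y}\EE[f_Xf_Y]\ge0$ for all real functions $f_X$ of the assignments to sets $X$ of size at most $l$. For $2l\ge\rho$, such a solution gives the relaxation the value~$1$. The next lemma extends the familiar argument for linear equations~\cite{Sch}.

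\begin{lemma}\label{lem:sos}
Every $3l$-consistent instance has a perfect Lasserre solution of level $l$.
\end{lemma}

\begin{proof}
Close the system under the operation $gh^{-1}g'$, so that each $\HH_X$ is a coset of a group $G_X$. The uniform distributions on these cosets are compatible. The sets $\HH_X$ with $|X|\le l$ and the relations given by $\HH_{X\cup Y}$ satisfy~\eqref{eq:path}. So they define Boolean algebras $x_X$ of events, as in Section~\ref{sec:faces}. The probability of an event does not depend on its representative. Let $\Lambda'$ consist of all intersections of the algebras $x_X$.

By Goursat's lemma, $\HH_{X\cup Y}$ is a disjoint union of rectangles whose sides in $\HH_X$ are the orbits of a normal subgroup of $G_X$. These sides are the atoms of $x_X\cap x_Y$. Hence the assignments to $X$ and $Y$ are independent given $x_X\cap x_Y$.

On $L^2(\HH_X)$, the conditional expectations onto the members of $\Lambda'$ inside $x_X$ are averages over normal subgroups. They commute, and their products correspond to intersections. So $L^2(\HH_X)$ is the orthogonal sum of spaces $V_z$, for $z\in\Lambda'$ with $z\subseteq x_X$. Here $V_z$ consists of the $z$-measurable functions that are orthogonal to all functions measurable in a smaller member of $\Lambda'$. It does not depend on $X$. Let $f_X^z$ be the component of $f_X$ in $V_z$, or $0$ if $z\not\subseteq x_X$. Then
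\[
\sum_{X,Y}\EE[f_Xf_Y]=\sum_{X,Y}\sum_z\langle f_X^z,f_Y^z\rangle=\sum_z\Big\|\sum_Xf_X^z\Big\|^2\ge0.\qedhere
\]
\end{proof}

\section{No local equivariant algorithm beats path consistency}

\begin{theorem}\label{thm:main}
Let $T$ be a coset template and $\lambda\in[0,1]$. Some local equivariant algorithm guarantees $\lambda$ if and only if $\lambda\le\gamma(T)$. Moreover, $\gamma(T)=1$ if and only if $T$ is 2-Helly.

If $\lambda>\gamma(T)$, then no IFP+C sentence guarantees $\lambda$, and for every $l$ some instance of value below $\lambda$ has a perfect Lasserre solution of level $l$.
\end{theorem}

Thus a single path-consistent instance bounds the guarantees of all these methods at once. By Example~\ref{ex:operator}, an instance with an operator solution will do. We deduce Theorem~\ref{thm:main} from the following result, which needs no group structure.

\begin{theorem}\label{thm:lift}
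Let $J$ be a path-consistent instance over any finite template $T$. For every $k$ and $\eps>0$ there is a $k$-consistent instance $I$ over $T$ that maps homomorphically to $J$ and has $\val(I)\le\val(J)+\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $3\rho$-consistency algorithm accepts only path-consistent instances, so it guarantees $\gamma(T)$. If $\lambda>\gamma(T)$, Theorem~\ref{thm:lift} gives $k$-consistent instances of value below $\lambda$ for every $k$. Lemmas~\ref{lem:alg}, \ref{lem:logic} and~\ref{lem:sos} then give the three negative statements. If $T$ is 2-Helly, it has bounded width, so a local equivariant algorithm guarantees $1$, and $\gamma(T)=1$. The converse is Lemma~\ref{lem:helly}.
\end{proof}

It remains to prove Theorem~\ref{thm:lift}. Fix $J$ and its set $\Lambda$ of faces. We will make many copies of each face, and record which smaller faces they share.

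A \emph{complex} is a nonempty finite set $F$ of \emph{points}. Each point $u$ has a \emph{type} $p(u)\in\Lambda$ and, for each face $y\subseteq p(u)$, a \emph{restriction} $u|y\in F$ of type $y$. We require $u|p(u)=u$ and $(u|y)|z=u|z$. Write $F_x$ for the set of points of type $x$, put $D_u=D_{p(u)}$, and write $v\le u$ if $v$ is a restriction of $u$. A subset is \emph{closed} if it contains the restrictions of its points. It is \emph{principal} if it has the form $\down u=\{v:v\le u\}$. Isomorphisms preserve types and restrictions. Gluing complexes along isomorphisms of closed subsets gives a complex.

\begin{definition}
A \emph{lift} is a complex in which any two points $u,v$ have a greatest common restriction $u\wedge v$. For $k\ge2$, a lift is \emph{$k$-good} if it has a $k$-system such that the values taken at each point $u$ are exactly those in $D_u$, and each relation
\[
\HH_{uv}=\{(h(u),h(v)):h\in\HH_{\{u,v\}}\}
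\]
has kernel $p(u\wedge v)$.
\end{definition}

In such a system $h(v)=h(u)|p(v)$ whenever $v\le u$. A principal complex $\down u$ is $k$-good for every $k$: take the restrictions of the atoms in $D_u$ and use Fact~\ref{fact:kernel}(2).

An \emph{$N$-patchwork} is a complex covered by an $N$-acyclic family of closed subsets, its \emph{pieces}, such that each piece is a lift and any two pieces meet in a principal set. We state three propositions now and prove them afterwards. The first says that patchworks inherit consistency from their pieces.

\begin{proposition}\label{prop:glue}
For every $k\ge2$ there is a $K$, depending only on $k$ and $\Lambda$, such that every $K$-patchwork with $K$-good pieces is a $k$-good lift.
\end{proposition}

Let $C$ be the finite set of all maps from the elements of $J$ to $T$. A \emph{colouring} of a complex is any map from its points to $C$. The second proposition gives patchworks in which every colouring looks statistically the same on isomorphic parts of a piece.

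\begin{proposition}\label{prop:host}
For every lift $P$, every $N\ge3$ and every $\eta>0$ there is an $N$-patchwork $Y$ of copies of $P$ with the following property. Fix any colouring of $Y$, and let $f$ be the colouring of $P$ read from a uniformly random copy. Then
\begin{equation}\label{eq:inv}
\big|\,\EE\,\Phi(f|_A)-\EE\,\Phi(f\circ\phi)\,\big|\le\eta
\end{equation}
for every isomorphism $\phi:A\to A'$ between nonempty closed subsets of $P$ and every function $\Phi:C^A\to[0,1]$.
\end{proposition}

A lift $F$ is \emph{weighted} if it has, for each constraint $c$ of $J$, a rational probability distribution $\nu_c$ on $F_{x_c}$. For a colouring $f$ and a point $t$ of type $x_c$, let $\sat_c(f,t)$ be $1$ if the map $a\mapsto f(t|x_a)(a)$ on the scope of $c$ satisfies $c$, and $0$ otherwise. Put
\[
\val(f)=\EE_c\,\EE_{t\sim\nu_c}\,\sat_c(f,t),
\]
where $c$ is a uniformly random constraint of $J$. For $Z\subseteq\Lambda$, let $\val_Z(F)$ be the largest value of a colouring that is constant on $F_z$ for each $z\in Z$. The third proposition removes one face from $Z$ at almost no cost.

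\begin{proposition}\label{prop:step}
For every $k\ge2$ there is a $K$, depending only on $k$ and $\Lambda$, with the following property. For every weighted $K$-good lift $F$, every $Z\subseteq\Lambda$, $x\in\Lambda$ and $\eps>0$, some weighted $k$-good lift $F'$ satisfies
\[
\val_Z(F')\le\val_{Z\cup\{x\}}(F)+\eps .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Take one principal complex of each type, and identify their points of type $\bot$. By Proposition~\ref{prop:glue}, this lift $F_0$ is $k$-good for every $k$. Weight it arbitrarily. A colouring that is constant on every type describes a single assignment of $J$, so $\val_\Lambda(F_0)\le\val(J)$.

Apply Proposition~\ref{prop:step} once for each face, with error $\eps/|\Lambda|$. The required degrees of goodness can be fixed in advance, because $K$ does not depend on $F$. We obtain a weighted $(k+1)$-good lift $F$ with $\val_\emptyset(F)\le\val(J)+\eps$.

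For each constraint $c=R(a_1,\dots,a_n)$ of $J$ and each $t\in F_{x_c}$, let $I$ contain the constraint
\[
R\big((a_1,t|x_{a_1}),\dots,(a_n,t|x_{a_n})\big)
\]
with multiplicity proportional to $\nu_c(t)$. The first coordinate maps $I$ to $J$. Every assignment of $I$ has the form $(a,u)\mapsto f(u)(a)$ for a colouring $f$, so $\val(I)\le\val_\emptyset(F)$.

For a set $X$ of at most $k$ elements of $I$, take the members $h$ of the system of $F$ on the points that occur in $X$. Assign to $(a,u)$ the value of $a$ named by $h(u)$. This gives a $k$-system on $I$. If the constraint displayed above lies inside $X$, extend $h$ to $t$. Then $h(t)\in D_c$ satisfies $c$ and determines the assigned values. So the system consists of partial solutions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:glue}}

Suppose that $u$ and $v$ lie in two pieces that meet in $\down z$. Then $(u\wedge z)\wedge v$, computed first in one piece and then in the other, is their greatest common restriction. So the patchwork is a lift.

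Let $\kappa$ bound both the number of events and the number of faces, and put
\[
m=4k\kappa(1+\kappa^2),\qquad K_0=k+2m\kappa^k,\qquad K=2K_0+1 .
\]
All maps below send each point $u$ into $D_u$. A map on at most $K$ points is \emph{legal} if its restriction to each piece belongs to the system of that piece. For $|X|\le k$, let $\HH_X$ consist of the maps on $X$ that extend to a legal map on every superset of size at most $m$. To show that this is the required system, we describe it by means of trees.

Let $U$ be nonempty with $|U|\le K_0$, and take a join tree for $U$. Label each edge by the greatest point in the intersection of its two pieces. For each $u\in U$, attach a new leaf to some piece containing $u$, by an edge labelled $u$. For nonempty $X\subseteq U$, let $\tau_X$ be the least subtree that contains the new edges of $X$. Each piece has degree at most $|X|$ in it.

A \emph{valuation} of $\tau_X$ gives each edge with label $u$ a value in $D_u$. At each piece, the labels and values of the incident edges must form a member of the system of that piece. Let $\TT_X$ be the set of maps on $X$ read from the new edges of valuations, and let $\TT_\emptyset$ consist of the empty map.

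\medskip\noindent
\emph{(a) $\TT_X$ is nonempty, and it is the set of restrictions of $\TT_U$.}
A valuation of $\tau_X$ extends to $\tau_U$. First extend it at each piece of $\tau_X$, and then move outwards. Each further piece is entered along one edge, whose value can be extended in the system of that piece. Restrictions of valuations are valuations, and $\TT_{\{u\}}$ allows all of $D_u$.

\medskip\noindent
\emph{(b) Every $h\in\TT_U$ is legal.}
Fix a valuation that gives $h$, and let $P$ be a piece of $\tau_U$. If $u\in U\cap P$, then $u$ lies in every piece on the path from its leaf to $P$. So $u$ is below all the labels on that path. By induction along the path, all their values restrict to $h(u)$. Now extend the values at $P$ to $U\cap P$ within the system of $P$. The extension must agree with $h$, so $h$ is allowed by $P$.

Let $P'$ be a piece outside $\tau_U$, and let $P$ be the nearest piece of $\tau_U$. Then $U\cap P'\subseteq P\cap P'=\down z$ for some $z$. Since $K\ge2|U|+1$, the extension at $P$ can include $z$. So $h$ is given on $U\cap P'$ by the restrictions of one atom in $D_z$. Every such map is allowed by $P'$.

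\medskip\noindent
\emph{(c) If $|X|\le k$, then $\HH_X\subseteq\TT_X$.}
The pieces of degree at least three cut $\tau_X$ into at most $2k$ paths. Consider one of them, with edge labels $u_0,\dots,u_l$. Let $Q_i$ be the relation between $u_{i-1}$ and $u_i$ in the piece between these edges. For $b\in D_{u_0}$ put $E_0=\{b\}$ and $E_i=E_{i-1}Q_i$. These events increase, so $E_{i-1}\ne E_i$ for at most $\kappa$ indices $i$. Mark the indices $0$ and $l$, and mark $i-1$ and $i$ for each such $i$ and each $b$. Let $\hat X$ consist of the restrictions of the labels at the marked indices of all the paths. Then $X\subseteq\hat X$ and $|\hat X|\le m$.

Extend a given member of $\HH_X$ to a legal map $h$ on $\hat X$. On each path take $b=h(u_0)$. We claim that $h(u_i)\in E_i$ for all marked $i$. Suppose that this holds for $i$, and let $j$ be the next marked index. If $j=i+1$, legality gives $(h(u_i),h(u_j))\in Q_j$, as needed. Otherwise $E_i=\dots=E_j$. This event then lies in the intersection $y$ of the kernels of $Q_{i+1},\dots,Q_j$. By goodness of the pieces, $u_i|y=\dots=u_j|y$. This point belongs to $\hat X$, so legality gives $h(u_i)|y=h(u_j)|y$. Hence $h(u_j)\in E_j$.

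In particular $h(u_l)\in E_l$. So each path has a valuation that agrees with $h$ on its end edges. At a piece of degree at least three all incident edges are end edges, and legality of $h$ gives the required condition. This proves (c).

\medskip
Now let $X\subseteq X'$ with $1\le|X'|\le k$. Each map on $X$ outside $\HH_X$ fails on some set of at most $m$ points, and likewise for $X'$. Choose $U$ to consist of $X'$ and one such set for each of these maps. Then $|U|\le K_0$. By (a) and (b) we have $\TT_X\subseteq\HH_X$, so the two sets are equal by (c). The same holds for $X'$. By (a), $\HH$ is a $k$-system that takes all values of $D_u$ at each $u$.

Finally let $X=\{u,v\}$. Then $\HH_{uv}$ is the composition of the relations along the path $\tau_X$. By Fact~\ref{fact:kernel}(1) it has a kernel $y$, the intersection of their kernels. As above $u|y=v|y$, so $y\subseteq p(u\wedge v)$. Conversely, legality on $\{u,v,u\wedge v\}$ shows that $E\HH_{uv}\preceq E$ for each $E\in p(u\wedge v)$, and so $E\in y$. Thus the kernel is $p(u\wedge v)$. \qed

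\subsection{Proof of Proposition~\ref{prop:host}}

We first treat one isomorphism $\phi:A\to A'$. For a large integer $M$, consider the pattern with node set $\{1,\dots,M\}^A$ and a copy of $A$ at each node. Two nodes that differ only in the coordinate $u$ are joined by an edge carrying the identity on $\down u$. Lemma~\ref{lem:cover} gives an $N$-acyclic family of copies $A_1,\dots,A_L$ of $A$. By part (2) of that lemma, two of them meet in an intersection of principal subsets of $A$, which is principal. Each point lies in at least $M$ copies. So $L\ge M$, and there are at most $L|A|/M$ points.

Choose independent uniform signs $\sigma_1,\dots,\sigma_L$. For a colouring $g$ of the union and a set $\mathcal S\subseteq C^A$, Hoeffding's inequality shows that
\begin{equation}\label{eq:signs}
\Big|\sum_{i=1}^L\sigma_i\,\mathbf 1[\,g|_{A_i}\in\mathcal S\,]\Big|\le\frac{\eta L}{4}
\end{equation}
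fails with probability at most $2e^{-\eta^2L/32}$. There are at most $|C|^{L|A|/M}\,2^{|C|^{|A|}}$ pairs $(g,\mathcal S)$. So for large $M$ we can fix signs that satisfy all the inequalities~\eqref{eq:signs}.

Attach a fresh copy of $P$ to each $A_i$. If $\sigma_i=1$, identify $u\in A_i$ with the point $u$ of that copy. If $\sigma_i=-1$, identify it with $\phi(u)$. These copies of $P$ have the same intersections as the sets $A_i$, and each new point lies in only one of them. So they form an $N$-patchwork $Y_\phi$.

Now we combine all the isomorphisms. Form a pattern with a central node carrying $P$, and for each $\phi$ a node carrying $Y_\phi$. For each piece of $Y_\phi$, join that node to the centre by an edge that identifies the piece with $P$. Apply Lemma~\ref{lem:cover}, and let $Y$ be the resulting complex. Its pieces are the copies of $P$ over the centre. Each piece of each copy of $Y_\phi$ is one of them.

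We check that $Y$ is an $N$-patchwork. The intersection of two pieces is carried along a path, which we may take to be simple. So it equals the intersection of all the pieces on that path. Two consecutive pieces on the path occupy different positions in a copy of some $Y_\phi$, and hence meet in a principal set. Two principal subsets of a piece have a principal intersection. By induction along the path, the whole intersection is principal.

For acyclicity, let $|U|\le N$, and take a join tree for $U$ on all nodes of the covering. Replace each copy of a $Y_\phi$ by a join tree of its own pieces. By part (2) of Lemma~\ref{lem:cover}, the intersection of such a copy with the set at any other node lies within one of its pieces. Reattach the corresponding tree edge to that piece. The result is a join tree for the pieces of $Y$, with some of them repeated. So they are $N$-acyclic.

Finally, fix a colouring of $Y$, an isomorphism $\phi$ and a set $\mathcal S\subseteq C^A$. Put $q=\Pr[f|_A\in\mathcal S]$ and $q'=\Pr[f\circ\phi\in\mathcal S]$. The edges over one edge of the pattern match the copies of $Y_\phi$ bijectively with the pieces of $Y$. So in a uniformly random copy of $Y_\phi$, the piece in each given position is a uniformly random piece of $Y$. Let $L_+$ and $L_-$ count the positive and negative signs. Averaging~\eqref{eq:signs} over the copies of $Y_\phi$ gives
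\[
|L_+q-L_-q'|\le\eta L/4 .
\]
The case $\mathcal S=C^A$ gives $|L_+-L_-|\le\eta L/4$. Together these imply $|q-q'|\le\eta$. Since $\mathcal S$ was arbitrary, \eqref{eq:inv} follows. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

A \emph{line} in $S^n$ is a map $\ell:S\to S^n$ whose coordinates are constant maps or the identity, with at least one identity. The density Hales--Jewett theorem~\cite{FK} says that for every nonempty finite $S$ and every $\theta>0$ there is an $n$ such that each subset of $S^n$ of density at least $\theta$ contains the image of a line.

\paragraph{Two operations on lifts.}
To attach a \emph{petal} of type $y$ at a point $q$ with $p(q)\subseteq y$ is to glue a fresh principal complex $\down t$, with $p(t)=y$, along $\down q$. We also call $t$ the petal; it equals $q$ if $p(q)=y$. Attach any number of petals at the points of a lift. This gives an $N$-patchwork for every $N$, with a star as its join tree, so Proposition~\ref{prop:glue} applies to it.

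The \emph{power} $F^n$ consists of the $n$-tuples of points of a common type, restricted coordinatewise. It is a lift, with $p(u\wedge v)=\bigcap_ip(u_i\wedge v_i)$. If $F$ is $K$-good, so is $F^n$. Indeed, pull back the system of $F$ along each of the $n$ projections, and take the union. By Fact~\ref{fact:kernel}(1), this system has the right kernels. We write $\Delta:F\to F^n$ for the diagonal embedding.

\paragraph{The construction.}
First attach a petal of type $x$ at every point of $F$ whose type is contained in $x$. Give the new points weight zero. This does not increase $\val_{Z\cup\{x\}}$, and we keep the name $F$. Now $S=F_x$ is nonempty, and
\begin{equation}\label{eq:full}
\text{every point whose type is contained in $x$ is a restriction of a point of $S$.}
\end{equation}
Choose $0<\delta\le\eps/5$ with $1/\delta$ an integer. Let $|J|$ be the number of constraints of $J$, and put
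\[
\theta=\frac{\delta}{2|C|(1+1/\delta)^{|J|}} .
\]
Take $n$ from the density Hales--Jewett theorem for $S$ and $\theta$, and set
\[
\beta=\frac{\theta}{(|S|+1)^n},\qquad \eta=\frac{\delta\beta}{4},\qquad M=\Big\lceil\frac{4}{\delta^2\beta}\Big\rceil .
\]
For each $w\in S^n$ and each constraint $c$ of $J$, attach to $F^n$ petals $t(w,c,1),\dots,t(w,c,M)$ of type $x_c$ at the point $w|(x\cap x_c)$. Call the result $P$.

Let $F'$ be the patchwork given by Proposition~\ref{prop:host} for $P$, $\eta$ and a sufficiently large $N$. Weight it by sending each $\nu_c$ along $\Delta$ into a uniformly random copy of $P$. We have formed three patchworks and one power. So $F'$ is $k$-good once $K$ is large enough in terms of $k$ and $\Lambda$.

\paragraph{Copies that are constant on $S$.}
Fix a colouring of $F'$ that attains $V=\val_Z(F')$; we may assume $V>2\delta$. Let $f$ be the colouring of $P$ read from a random copy. It is constant on each type in $Z$, and $\EE\,\val(f\circ\Delta)=V$. Define the \emph{scores} of $w\in S^n$ by
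\[
g_c(w)=\frac1M\sum_{j=1}^M\sat_c\big(f,t(w,c,j)\big),\qquad g(w)=\EE_c\,g_c(w).
\]
Principal sets with greatest points of the same type are isomorphic. So~\eqref{eq:inv} gives $\EE\,g(w)\ge V-\eta\ge V-\delta$ for every $w$. Since $g(w)\le1$, we have $g(w)\ge V-2\delta$ with probability at least $\delta$.

Classify these outcomes by the colour $f(w)$ and by the scores $g_c(w)$, rounded down to multiples of $\delta$. By the pigeonhole principle, there are a colour $\chi$ and numbers $r_c$ with $\EE_c\,r_c\ge V-3\delta$ such that the random set
\[
W_f=\{w\in S^n: f(w)=\chi\text{ and }g_c(w)\ge r_c\text{ for all }c\}
\]
has expected density at least $2\theta$. With probability at least $\theta$ its density is at least $\theta$, and then it contains a line. There are at most $(|S|+1)^n$ lines, so some fixed line $\ell$ has $\Pr[\ell(S)\subseteq W_f]\ge\beta$.

Let $A$ be the closed set generated by the points $\Delta s$, for $s\in S$, and their petals. For a face $y\subseteq x$, we have $\ell(s)|y=\ell(s')|y$ if and only if $s|y=s'|y$. Hence the assignments $\Delta s\mapsto\ell(s)$ and $t(\Delta s,c,j)\mapsto t(\ell(s),c,j)$ extend to an isomorphism of $A$ onto a closed subset of $P$. By~\eqref{eq:inv},
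\[
\Pr[\Delta(S)\subseteq W_f]\ge\beta-\eta\ge\beta/2 .
\]
We replace this condition by a smoother weight. Let $\psi$ be $0$ on $(-\infty,-\delta]$, $1$ on $[0,\infty)$, and linear in between. Put
\[
\Phi(f)=\prod_{s\in S}\Big(\mathbf 1[f(\Delta s)=\chi]\ \prod_c\psi\big(g_c(\Delta s)-r_c\big)\Big).
\]
This depends only on $f|_A$, and $\EE\,\Phi\ge\beta/2$. If $\Phi(f)>0$, then $f\circ\Delta$ is constant on $S$, and $g_c(\Delta s)\ge r_c-\delta$ for all $s$ and $c$.

\paragraph{These copies keep the value.}
Fix a constraint $c$ and a point $t\in F_{x_c}$. The intersection $x\cap x_c$ is a face, so by~\eqref{eq:full} some $s\in S$ has the same restriction to it as $t$. Write $t_j=t(\Delta s,c,j)$.

We claim that $A\cup\down\Delta t$ has an automorphism $\phi_j$ that exchanges $\Delta t|y$ with $t_j|y$ for every face $y\subseteq x_c$, and fixes all other points. If $y\subseteq x$, these two points coincide. If $y\not\subseteq x$, neither of them is a restriction of a point of $\Delta(S)$ or of another petal. This proves the claim.

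Replacing $f$ by $f\circ\phi_j$ changes at most one of the scores in $\Phi$, namely $g_c(\Delta s)$, and changes it by at most $1/M$. It does not change the colours on $\Delta(S)$. So $\Phi$ changes by at most $1/(M\delta)$. Apply~\eqref{eq:inv} to $\phi_j$ and the function $\Phi\cdot\sat_c(\cdot,\Delta t)$. We get
\[
\EE\big[\Phi\cdot\sat_c(f,\Delta t)\big]\ \ge\ \EE\big[\Phi\cdot\sat_c(f,t_j)\big]-\eta-\frac1{M\delta}.
\]
The two error terms add up to at most $\delta\beta/2\le\delta\,\EE\,\Phi$. Averaging over $j$ gives
\[
\EE\big[\Phi\cdot\sat_c(f,\Delta t)\big]\ \ge\ \EE\big[\Phi\cdot g_c(\Delta s)\big]-\delta\,\EE\,\Phi\ \ge\ (r_c-2\delta)\,\EE\,\Phi .
\]
Now average over $t\sim\nu_c$ and over $c$:
\[
\EE\big[\Phi\cdot\val(f\circ\Delta)\big]\ \ge\ (V-5\delta)\,\EE\,\Phi .
\]
Since $\EE\,\Phi>0$, some $f$ has both $\Phi(f)>0$ and $\val(f\circ\Delta)\ge V-\eps$. The colouring $f\circ\Delta$ of $F$ is constant on each type in $Z\cup\{x\}$. Hence $\val_{Z\cup\{x\}}(F)\ge\val_Z(F')-\eps$. \qed

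\begin{remark}
The proof of Proposition~\ref{prop:step} uses only that $C$ is finite and that $\sat_c(f,t)$ is a $[0,1]$-valued function of the colours on $\down t$. So Theorem~\ref{thm:lift} remains true if consistency refers to $T$, while the value is measured by any $[0,1]$-valued payoff functions over a fixed finite alphabet, one for each relation symbol. We leave open whether $\gamma(T)$ can be computed to any given precision, and whether Theorem~\ref{thm:main} survives when the locality bound grows as a small power of the size of the instance.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AKL} O.~Angel, A.~S.~Kechris, R.~Lyons. Random orderings and unique ergodicity of automorphism groups. \emph{J. Eur. Math. Soc.} 16, 2014.

\bibitem{ABD} A.~Atserias, A.~Bulatov, A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoret. Comput. Sci.} 410, 2009.

\bibitem{ADal} A.~Atserias, V.~Dalmau. Promise constraint satisfaction and width. \emph{SODA}, 2022. arXiv:2107.05886.

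\bibitem{AD} A.~Atserias, A.~Dawar. Definable inapproximability: new challenges for duplicator. \emph{J. Logic Comput.} 29, 2019.

\bibitem{Barto} L.~Barto. The collapse of the bounded width hierarchy. \emph{J. Logic Comput.} 26, 2016.

\bibitem{BK} L.~Barto, M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM} 61, 2014.

\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, M.~Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM} 30, 1983.

\bibitem{BZ} A.~Bulatov, S.~\v Zivn\'y. Satisfiability of commutative vs.\ non-commutative CSPs. \emph{ICALP}, 2025.

\bibitem{Chan} S.~O.~Chan. Approximation resistance from pairwise-independent subgroups. \emph{J. ACM} 63, 2016.

\bibitem{DM} A.~Dawar, B.~Moln\'ar. Undefinability of approximation of 2-to-2 games. \emph{CSL}, 2025.

\bibitem{Dens} \emph{A density strengthening of the girth Ramsey theorem}. Preprint, arXiv:2612.41549.

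\bibitem{FV} T.~Feder, M.~Y.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28, 1998.

\bibitem{FK} H.~Furstenberg, Y.~Katznelson. A density version of the Hales--Jewett theorem. \emph{J. Anal. Math.} 57, 1991.

\bibitem{GT} M.~Ghosh, M.~Tulsiani. From weak to strong linear programming gaps for all constraint satisfaction problems. \emph{Theory Comput.} 14, 2018.

\bibitem{Hella} L.~Hella. Logical hierarchies in PTIME. \emph{Inform. and Comput.} 129, 1996.

\bibitem{KMOW} P.~K.~Kothari, R.~Mori, R.~O'Donnell, D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.

\bibitem{Las} S.~Lasota. Equivariant algorithms for constraint satisfaction problems over coset templates. arXiv:1412.4020.

\bibitem{NR78} J.~Ne\v set\v ril, V.~R\"odl. On a probabilistic graph-theoretical method. \emph{Proc. Amer. Math. Soc.} 72, 1978.

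\bibitem{NR89} J.~Ne\v set\v ril, V.~R\"odl. The partite construction and Ramsey set systems. \emph{Discrete Math.} 75, 1989.

\bibitem{Otto17} M.~Otto. Amalgamation and symmetry: from local to global consistency in the finite. arXiv:1709.00031.

\bibitem{Otto} M.~Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664, revised version.

\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.

\bibitem{RR} C.~Reiher, V.~R\"odl. The girth Ramsey theorem. arXiv:2308.15589.

\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.

\end{thebibliography}

\end{document}
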